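# Beyond Node-wise Quantization: Sharp Compression Thresholds for Gaussian Graph Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizing node features speeds up the training of graph neural networks (GNNs). BiFeat reports compression ratios from 32 to over 200 on node classification, and we ask how large this ratio can be.

In our model, hidden node scores form a Gaussian field on the graph. Each feature vector carries its node's score along one unknown direction, in Gaussian noise, and the number of nodes is proportional to the feature dimension. Codebooks are fixed before the features are drawn. The goal is weak recovery of the scores.

Suppose the covariance is a graph filter and the graph is hyperfinite with bounded degree, as grids are. We find the exact threshold over all encoders in which each code is an arbitrary function of the features within a constant number of hops. It is a water-filling formula over the spectrum of the covariance. The lower bound also holds on every graph for encoders that act on single nodes or on disjoint bounded clusters. The matching construction works on every bounded-degree graph and keeps BiFeat's table-lookup decoder.

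On a two-dimensional torus, we obtain three scaling laws in BiFeat's error-cancellation factor $C$. The largest compression ratio has order $C^{-1}$ for node-wise quantizers that minimize squared error, $C^{-2}$ for arbitrary node-wise quantizers, and $C^{-4}$ for neighborhood encoders.

## 1 Introduction

On large graphs, mini-batch GNN training spends most of its time moving node features to the GPU. BiFeat [1] reduces this traffic by quantizing every feature vector once, before training. In its experiments, GNNs tolerate compression that clearly harms a multilayer perceptron. Its authors attribute this to the cancellation of rounding errors during aggregation.

Their analysis gives a sufficient precision for one architecture, assuming independent rounding errors. It leaves open how many bits are necessary, and whether quantizing each node separately is a good use of those bits. A lower bound has to cover every quantizer and every learner. It should also cover quantizers that read a node's neighbors, since the graph is available during preprocessing.

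We prove such a bound in a Gaussian model and match it by a construction. The main tool shows that an arbitrary code for a bounded group of nodes behaves, in a second-moment calculation, like a mixture of Gaussian channels of the same rate. Our contributions in this model are as follows.

- **A lower bound.** Below a spectral water-filling threshold, no estimator recovers the scores. This holds for node-wise and bounded-cluster encoders on every graph, and for overlapping constant-hop encoders on bounded-degree hyperfinite graphs (Theorem 1a).
- **A matching construction.** Above the threshold, a constant-hop encoder succeeds on every bounded-degree graph whose score covariance is a graph filter. Each node is still decoded from its own bits (Theorem 1b).
- **The cost of BiFeat's design choices.** We find the exact thresholds for node-wise quantizers with equal budgets and for those that minimize squared error (Theorem 2). On a torus, each of these two restrictions can cost an arbitrarily large factor in compression (Corollary 3).

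## 2 Background and Motivation

### 2.1 Feature Quantization in GNN Training

A graph has $n$ nodes with features $x_i\in\mathbb R^d$. Storing $R$ bits per feature in place of a 32-bit float gives the compression ratio $\mathrm{CR}=32/R$. BiFeat-SQ rounds each coordinate, usually to its sign. BiFeat-VQ cuts $x_i$ into segments and stores a codebook index for each segment. In both methods, a sampled node can be decoded without reading any other node.

The analysis in [1] uses a factor $C^e_\ell$, which measures how much $\ell$ rounds of mean aggregation shrink independent errors. A smaller factor suggests that more compression is possible.

### 2.2 Motivation

Three observations shape our formulation.

- Squared reconstruction error need not measure usefulness. The learner also has to find the relevant direction in feature space from the compressed data.
- Neighboring nodes carry related signals. A node-wise encoder cannot use this when it rounds.
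- Some restriction on the encoder is necessary. An encoder that reads all the features can solve the task and store the answer at vanishing rate. We therefore let each code read only a bounded part of the data.

### 2.3 Related Work

Sharp thresholds for uncompressed features are known for spiked covariance models [2], their heteroscedastic versions [3, 4], and contextual block models [5, 6]. Our formula reduces to the heteroscedastic threshold as $R\to\infty$. Gaussian fields are used as a model of node attributes in [7].

The closest work on compression is by Ordentlich and Polyanskiy [8], who determine the optimal error of quantized Gaussian matrix multiplication. Our function $\kappa$ is one minus their distortion function. The critical rate $0.906$ and the idea of dropping coordinates below it are theirs. Their converse bounds the mean squared error of a product of independent matrices. Ours needs control of whole likelihood ratios, with correlated nodes and overlapping encoders.

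Kipnis and Reeves [9] show that random spherical codes act like Gaussian noise. Universality results such as [10] treat fixed entrywise channels, and [11] studies clustering from one-bit data. Bounds for arbitrary encoders of separate samples [12, 13] also use Frobenius norms of information matrices, but determine testing rates only up to constants. We know of no earlier sharp threshold for encoders that read overlapping neighborhoods.

Our construction combines error feedback, which is known to approach water-filling bounds for squared error [14, 15], with channel simulation by rejection sampling [16]. Noise shaping for bandlimited graph signals appears in [17]. Our lower bound borrows Gaussian pinning [18], energy increment [19], and the second-moment method for planted problems [20].

## 3 Graph Feature Encoders

An *encoder* gives node $i$ a code with at most $2^{b_i}$ values. It has *rate* $R$ if $\sum_i b_i\le Rnd$. The budgets and encoding functions may depend on the graph and on the model parameters. They are fixed before the features are drawn, so codebooks fitted to the same features are outside our model. As in [1], codebooks do not count toward the rate.

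### 3.1 Node-wise Encoders

An encoder is *node-wise* if the code of $i$ depends only on $x_i$. With fixed codebooks, both BiFeat methods are node-wise with equal budgets.

A node-wise encoder of rate $R$ is *distortion-optimal* if, on standard Gaussian inputs, it allows reconstruction with mean squared error $2^{-2R}+o(1)$ per feature. This is Shannon's limit, and it is the ideal outcome of a $k$-means design.

### 3.2 Neighborhood Encoders

An encoder is *$L$-hop* if the code of $i$ is any function of the features within distance $L$ of $i$. For example, it may quantize the output of a fixed $L$-layer GNN.

A sequence of encoders is *separable* if, for every $\epsilon>0$, there is a $k$ such that the following holds for large $n$. The nodes split into a boundary $B$, with $|B|\le\epsilon n$, and blocks $C$. Each block has a set $\bar C$ with $C\subseteq\bar C\subseteq C\cup B$ and $|\bar C|\le k$. Every code is a function of $x_B$ or of a single $x_{\bar C}$.

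Node-wise encoders are separable on every graph. So are encoders that jointly compress disjoint clusters of bounded size.

A graph sequence is *hyperfinite* if, for every $\epsilon>0$, deleting some set $B_0$ of at most $\epsilon n$ nodes leaves components of bounded size. Examples are tori of fixed dimension and bounded-degree planar graphs [21].

For fixed $L$, every $L$-hop encoder on a bounded-degree hyperfinite sequence is separable. Take $B$ to be the $2L$-neighborhood of $B_0$, take the components as the sets $\bar C$, and put $C=\bar C\setminus B$. A ball of radius $L$ then lies in $B$ or in one component.

### 3.3 Error Feedback with Lookup Decoding

Our construction uses a filter $F$, an order on the nodes, and a lower-triangular matrix $U$. In its turn, node $i$ forms
$$t_i=\sum_jF_{ij}x_j+\sum_{j<i}U_{ij}e_j .$$
It selects a word $y_i$ from a product codebook so that $y_i$ is distributed nearly as $N(t_i,U_{ii}^2I)$. It stores the indices of that word and passes on $e_i=(y_i-t_i)/U_{ii}$.

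During training, $y_i$ is obtained by table lookup from the code of $i$ alone. Appendix B specifies $F$, $U$ and the selection rule.

## 4 Theoretical Analysis

**Assumption 1 (Features).** We have $n/d\to\gamma\in(0,\infty)$ and
$$x_i=v_iu+z_i,\qquad v\sim N(0,\Sigma),\quad u\sim N(0,\tfrac ad I_d),\quad z_i\sim N(0,I_d),$$
where $v,u,z_1,\dots,z_n$ are independent and $a>0$ is fixed. The covariance $\Sigma$ is known and satisfies $\|\Sigma\|\le\sigma_+$ for a constant $\sigma_+$. Its spectral distribution converges to a law with quantile function $\sigma(t)$, $t\in(0,1)$.

**Assumption 2 (Graph filter).** The graph has bounded degree, and $\Sigma=f(P)$. Here $P$ is the symmetrically normalized adjacency matrix with self-loops, and $f\ge0$ is a fixed continuous function.

An estimator sees the graph and the codes, and outputs a unit vector $\hat v$. It *recovers* the scores if $\Pr(\langle\hat v,v\rangle^2\ge\delta n)\to1$ for some $\delta>0$. Recovery is *impossible* if this probability tends to zero for every estimator and every $\delta>0$.

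Put $\chi=a^2\gamma$, $\mu_2=\int_0^1\sigma(t)^2dt$ and $\varphi(r)=(1-2^{-2r})^2$. Define
$$\mathcal W(R)=\sup\Big\{\int_0^1\sigma(t)^2\varphi(r(t))\,dt\;:\;r\ge0,\ \int_0^1r(t)\,dt\le R\Big\}.$$

**Theorem 1.** *Let Assumption 1 hold and fix $R>0$.*

*(a) If $\chi\mathcal W(R)<1$, recovery is impossible for every separable encoder of rate $R$. This remains true if the estimator receives $o(n)$ bits of arbitrary advice, such as the signs of $o(n)$ scores.*

*(b) If $\chi\mathcal W(R)>1$ and Assumption 2 holds, then for some constant $L$ there is an $L$-hop encoder of rate $R$ from which a spectral estimator recovers the scores. The encoder has the form in Section 3.3, with node-specific codebooks of width $O(\log n)$ and length polynomial in $n$.*

*Under both assumptions, $\chi\mathcal W(R)=1$ is therefore the exact threshold for constant-hop encoders on hyperfinite graphs.*

The function $\varphi$ is first convex and then concave. The ratio $\varphi(r)/r$ has its maximum $c_*\approx0.5646$ at $R_*\approx0.906$. The concave envelope of $\varphi$ is
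$$\kappa(R)=\begin{cases}c_*R,&R\le R_*,\\ \varphi(R),&R\ge R_*.\end{cases}$$

**Theorem 2.** *Let Assumption 1 hold and fix $R>0$.*

*(a) Among node-wise encoders with $b_i\le Rd$, some encoder allows recovery if $\chi\mu_2\kappa(R)>1$. Recovery is impossible for all of them if $\chi\mu_2\kappa(R)<1$. When $\Sigma^2$ has constant diagonal, allowing unequal budgets does not change this threshold.*

*(b) For distortion-optimal encoders of rate $R$, the threshold in the same sense is $\chi\mu_2\varphi(R)=1$.*

*Remark.* A multiplier $\beta>0$ reduces the definition of $\mathcal W$ to maximizing $\sigma^2\varphi(r)-\beta r$ for each spectral mode. Every maximizer is either $0$ or at least $R_*$. Unlike classical water-filling, this rule never gives a mode a small positive rate.

The lower bounds are proved in Appendix A and the constructions in Appendix B.

## 5 Evaluation

We evaluate the thresholds analytically and report no experiments.

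### 5.1 Impact of the Quantization Objective

The two thresholds in Theorem 2 agree exactly when $\mathrm{CR}\le32/R_*\approx35.3$. Beyond that ratio, every distortion-optimal encoder is suboptimal for recovery. At the ratio $228.6$ used for Reddit in [1], we have $\varphi(R)\approx0.031$ and $\kappa(R)\approx0.079$. In our model, minimizing squared error at this ratio multiplies the required value of $n/d$ by about $2.5$.

### 5.2 Impact of Aggregation

Take the two-dimensional square torus with self-loops, so that $P$ averages over five nodes. Let the scores be white noise smoothed by $\ell$ aggregation rounds and rescaled to unit variance:
$$\Sigma=P^{2\ell}/(C^e_\ell)^2,\qquad (C^e_\ell)^2=(P^{2\ell})_{ii}.$$
This $C^e_\ell$ is the error factor of [1].

**Corollary 3.** *In this model, fix $\chi$, let $n\to\infty$, and then let $\ell\to\infty$. The supremum of the compression ratios that allow recovery is asymptotic to the following.*

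| Encoder class | Largest compression ratio | Order in $\ell$ |
|---|---|---|
| Distortion-optimal | $32\sqrt2\,(\ln2)\,\sqrt\chi\,/\,C^e_\ell$ | $\ell^{1/2}$ |
| Node-wise, any budgets | $16c_*\chi\,/\,(C^e_\ell)^2$ | $\ell$ |
| $L$-hop, any $L$ independent of $n$ | $32c_*\chi\,/\,(C^e_\ell)^4$ | $\ell^2$ |

*Proof.* The local central limit theorem gives $(C^e_\ell)^2\sim5/(8\pi\ell)$. Hence
$$\mu_2=(C^e_{2\ell})^2/(C^e_\ell)^4\sim\tfrac12(C^e_\ell)^{-2}.$$
The first two rows follow from Theorem 2 and from $\varphi(R)\sim(2R\ln2)^2$ as $R\to0$.

The largest eigenvalue of $\Sigma$ is $\sigma_{\max}=(C^e_\ell)^{-2}$, so $\mathcal W(R)\le c_*\sigma_{\max}^2R$. The eigenvalues of $P$ are $(1+2\cos\phi_1+2\cos\phi_2)/5$. For fixed $\epsilon$, a fraction of order $1/\ell$ of the modes therefore have $\sigma\ge(1-\epsilon)\sigma_{\max}$. When $R=O(\ell^{-2})$, we can spend the whole budget on these modes, at $R_*$ bits each. This gives $\mathcal W(R)\ge(1-\epsilon)^2c_*\sigma_{\max}^2R$, and Theorem 1 yields the last row. ∎

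## 6 Conclusion

In our Gaussian model, reading neighbors during encoding can square the order of the best node-wise compression ratio while keeping lookup decoding. On bounded-degree hyperfinite graphs, no constant-hop encoder improves on the resulting threshold.

Whether overlapping encoders can do better on expanders remains open. So does the best accuracy above the threshold. Our construction has large constants and codebooks, and we do not claim that it is practical.

## Appendix A. Proof of the Lower Bounds

Section A.1 defines regular pairs of random vectors. Section A.2 shows that they have nearly Gaussian likelihood kernels. Section A.3 splits an arbitrary code into regular pieces, and Section A.4 combines the blocks.

### A.1 Definitions

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The vector $g\sim N(0,I_d)$ is independent of the random pairs considered below. Put $\mathsf r(x)=-\frac12\log_2(1-x)$, so that $\varphi(\mathsf r(x))=x^2$.

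The Gaussian likelihood ratio and the symmetric Hermite tensors $H_j$ are given by
$$\mathcal L_s(z)=e^{\langle s,z\rangle-|s|^2/2}=\sum_{j\ge0}\frac{\langle H_j(z),s^{\otimes j}\rangle}{j!}.$$

Call $z$ *$\Lambda$-flat* if its density $p$ with respect to the standard Gaussian is at most $\Lambda$. For any random tensor $V$, Parseval's identity applied to $p(\cdot)\,\mathbb E[V\mid z=\cdot]$ gives
$$\sum_j\frac{|\mathbb E[H_j(z)\otimes V]|^2}{j!}\le\Lambda\,\mathbb E|V|^2.\tag{1}$$

A pair $(Z,Z')$ in $\mathbb R^k\otimes\mathbb R^d$ is *$(\Lambda,\eta,J)$-regular* if both vectors are $\Lambda$-flat, $\|J\|\le1$, and
$$\mathbb E\big(Z^\top EZ'-\langle E,J\rangle\big)^2\le\eta d\,|E|^2\quad\text{for every matrix }E.$$

### A.2 Regular Pairs Have Gaussian Kernels

In this subsection $d\to\infty$. The $O$ and $o$ terms may depend on $\Lambda$, $\eta$, $k$ and the tensor orders, but are uniform over the pair. The explicit constants do not depend on $\Lambda$, and Section A.3 relies on this.

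In Lemmas 4 and 5, $(z,z')$ is a regular pair with $k=1$, and $y=z'-J^\top z$. Subscripts $1,2$ denote independent copies.

For $V\in\{H_l(z'),\,z'^{\otimes l},\,y^{\otimes l}\}$, Cauchy–Schwarz and flatness give
$$|\mathbb E[H_j(z)\otimes V]|^2=\mathbb E\big[\langle H_j(z_1),H_j(z_2)\rangle\langle V_1,V_2\rangle\big]=O(d^{(j+l)/2}).\tag{2}$$

**Lemma 4.** *Let $\mathsf T=\mathbb E[H_2(z)\otimes y^{\otimes2}]$. Let $Y(g)$ be the matrix obtained by contracting the first two indices of $\mathsf T$ with $H_2(g)$. For large $d$, we have $\mathbb E\|Y(g)\|\le24\sqrt\eta\,d$.*

*Proof.* We first bound $|\mathsf T|$. By (1), for large $d$,
$$|\mathbb Ez^{\otimes4}|\le|\mathbb EH_4(z)|+6\sqrt d\,|\mathbb EH_2(z)|+3d\le4d,$$
and likewise for $z'$. If $\|A\|\le1$, it follows that
$$\mathbb E(z_1^\top Az_2')^4=\langle\mathbb Ez^{\otimes4},A^{\otimes4}\mathbb Ez'^{\otimes4}\rangle\le16d^2.$$
The same holds for any placement of the primes. Thus $\langle z_1,z_2\rangle$ and $\langle y_1,y_2\rangle$ have $L^4$ norms at most $2\sqrt d$ and $8\sqrt d$. Since $\mathsf T=\mathbb E[z^{\otimes2}\otimes y^{\otimes2}]-I\otimes\mathbb Ey^{\otimes2}$, we get $|\mathsf T|\le16d+8d=24d$.

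For $q\in\{0,1,2\}$, view $\mathsf T$ as a matrix $\mathsf T_q$ whose rows carry one $y$-index and $q$ of the $z$-indices. By (1),
$$\|\mathsf T_0\|^2=\|\mathsf T_2\|^2\le2\Lambda\sup_{|w|=1}\mathbb E\langle w,y\rangle^2|y|^2=O(d).$$
The remaining matrix is $\mathsf T_1=\mathbb E[(z\otimes y)(z\otimes y)^\top]-I\otimes\mathbb Eyy^\top$. For $|E|=1$, the variable
$$z^\top Ey=\big(z^\top Ez'-\langle E,J\rangle\big)-\big(z^\top EJ^\top z-\operatorname{tr}EJ^\top\big)$$
has second moment at most $2\eta d+4\Lambda$. Also $\|\mathbb Eyy^\top\|=O(1)$. Hence $\|\mathsf T_q\|\le3\eta d$ for all three values of $q$ and large $d$.

Wick's formula writes $\mathbb E\operatorname{tr}Y^4$ as a sum of 60 contractions of four copies of $\mathsf T$. In each, the $y$-indices join the copies in a cycle, and the $z$-indices are paired between distinct copies. If copies 1 and 2 share $q$ of the $z$-pairs, then so do copies 3 and 4. By Cauchy–Schwarz, that contraction is at most
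$$|\mathsf T_q^\top\mathsf T_q|^2\le\|\mathsf T_q\|^2|\mathsf T|^2.$$
Therefore $\mathbb E\|Y\|^4\le60(3\eta d)^2(24d)^2\le(24\sqrt\eta\,d)^4$. ∎

For a regular pair with any $k$, define
$$D_{jl}(s,s')=\frac{\mathbb E\big[\langle H_j(Z),s^{\otimes j}\rangle\langle H_l(Z'),s'^{\otimes l}\rangle\big]}{j!\,l!}-\mathbf 1_{j=l}\frac{(s^\top Js')^l}{l!}.$$
These terms sum to $\mathbb E[\mathcal L_s(Z)\mathcal L_{s'}(Z')]-e^{s^\top Js'}$, and $D_{00}=0$.

**Lemma 5.** *For $k=1$ and fixed $j\ge l$,*
$$\mathbb E\sup_{|w|=1}\big|D_{jl}(g/\sqrt d,w)\big|\le\mathbf 1_{j=l}\,\frac{4\cdot8^l\eta^{1/4}}{l!}+o(1).$$

*Proof.* **Reductions.** We have $\mathbb E|g^{\otimes j}-H_j(g)|^2=O(d^{j-1})$. By (1), the tensor $\mathbb E[H_j(z)\langle H_l(z'),w^{\otimes l}\rangle]$ has norm $O(1)$ uniformly in $w$. We may therefore replace $g^{\otimes j}$ by $H_j(g)$ in the first term of $D_{jl}$, at cost $o(1)$. For $j>l$, the claim then follows from (2).

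Let $j=l\ge1$. The difference $\langle w,z'\rangle^l-\langle H_l(z'),w^{\otimes l}\rangle$ is a combination of lower-order Hermite polynomials in $\langle w,z'\rangle$. By the case just proved, we may also replace $H_l(z')$ by $z'^{\otimes l}$.

Take any measurable unit vector $w(g)$ and sign $\varsigma(g)$. Put
$$b(g)=\frac{g^\top Jw(g)}{\sqrt d},\qquad I_l(x)=\frac{\mathbb E_g\big[\varsigma(g)\,\big\langle\mathbb E[H_l(z)\otimes x^{\otimes l}],\,H_l(g)\otimes w(g)^{\otimes l}\big\rangle\big]}{l!\,d^{l/2}},$$
where $x$ stands for $z'$ or $y$. It suffices to prove, uniformly in $w$ and $\varsigma$, that
$$\big|I_l(z')-\mathbb E[\varsigma(g)b(g)^l]\big|\le4\cdot8^l\eta^{1/4}+o(1).\tag{3}$$

**Writing $I_l$ as a moment.** Fix $\rho\in(0,\frac12]$. Let $g_\rho=\rho z+\sqrt{1-\rho^2}\,\xi$, where $\xi$ is an independent standard Gaussian. The Ornstein–Uhlenbeck operator multiplies Hermite degree $i$ by $\rho^i$. Apply this to expand $\mathbb E[\varsigma(g_\rho)\langle w(g_\rho),x\rangle^l]$ by degree.

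By (2), degrees below $l$ contribute $o(d^{l/2})$. By (1), degrees above $l$ contribute $O(\rho^{l+1}d^{l/2})$ in total. Hence
$$\mathbb E\Big[\varsigma(g_\rho)\Big(\frac{\langle w(g_\rho),x\rangle}{\rho\sqrt d}\Big)^l\Big]=I_l(x)+O(\rho)+o(1).\tag{4}$$
Here the $o(1)$ is for fixed $\rho$.

**The residual is small.** Put $\Delta=\langle w(g_\rho),y\rangle/(\rho\sqrt d)$. Lemma 4 and (4), with exponent $2$ and sign $1$, give
$$\mathbb E\Delta^2\le12\sqrt\eta+O(\rho)+o(1).$$

We also need a tail bound. The law of $(g_\rho,z,z')$ has a density with respect to that of $(g,z,z')$, and its second moment is at most $\Lambda(1-\rho^2)^{-d}$. Flatness gives $\Pr(|\langle w(g),y\rangle|>t)\le4\Lambda e^{-t^2/8}$. By Cauchy–Schwarz,
$$\Pr(|\Delta|>t)\le2\Lambda\exp\big(\rho^2d(1-t^2/16)\big).$$
So the event $|\Delta|>5$ contributes $o(1)$ to every fixed moment. The same is true of $|b(g_\rho)|>2$, because $g_\rho$ is $\Lambda$-flat.

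**Conclusion.** If $z$ were standard Gaussian, $z-\rho g_\rho$ would be independent of $g_\rho$. By flatness, $\langle Jw(g_\rho),z-\rho g_\rho\rangle$ therefore has bounded moments. Thus
$$\frac{\langle w(g_\rho),z'\rangle}{\rho\sqrt d}=b(g_\rho)+\Delta+o(1)$$
in every $L^p$ with $p<\infty$. Substituting in (4),
$$\big|I_l(z')-\mathbb E[\varsigma(g_\rho)b(g_\rho)^l]\big|\le l\,7^{l-1}\,\mathbb E|\Delta|+O(\rho)+o(1).$$
The density of $g_\rho$ is within $\rho\sqrt\Lambda$ of $1$ in Gaussian $L^2$. Replacing $g_\rho$ by $g$ on the left therefore costs $O(\rho)$. Let $d\to\infty$ and then $\rho\to0$. Since $l\,7^{l-1}\le8^l$, this proves (3). ∎

**Lemma 6.** *Given $k$, $T$ and $\epsilon>0$, there is an $\eta>0$ with the following property. For every $\Lambda$, all large $d$, and every $(\Lambda,\eta,J)$-regular pair, there is a set $\mathcal G\subseteq\{|g|\le2\sqrt d\}$ of Gaussian measure at least $1-\epsilon$ such that*
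$$\mathbb E[\mathcal L_s(Z)\mathcal L_{s'}(Z')]\le e^{s^\top Js'+\epsilon}\tag{5}$$
*whenever $s=\alpha\otimes g/\sqrt d$ and $s'=\alpha'\otimes g'/\sqrt d$, with $g,g'\in\mathcal G$ and $|\alpha|,|\alpha'|\le T$.*

*Proof.* Since $|s^\top Js'|\le4T^2$, an additive error of $\epsilon'=\epsilon e^{-4T^2}$ suffices. We have $|D_{jl}|\le(\Lambda+1)(2T)^{j+l}/\sqrt{j!\,l!}$. So the terms outside a finite index set, independent of $d$, total at most $\epsilon'/3$.

For unit $\alpha,\alpha'$, the projections $(\alpha^\top\otimes I)Z$ and $(\alpha'^\top\otimes I)Z'$ form a regular pair with the same $\Lambda$ and $\eta$. Its matrix is $(\alpha^\top\otimes I)J(\alpha'\otimes I)$. Lemma 5 applies to this pair and to its reversal.

As a function of $(\alpha,\alpha')$, the term $D_{jl}$ lies in an orthogonally invariant polynomial space of dimension at most $k^{j+l}$. On the product of unit spheres with uniform measure, every $h$ in this space satisfies
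$$\|h\|_\infty^2\le k^{j+l}\|h\|_2^2\le k^{j+l}\|h\|_\infty\|h\|_1.$$
Taking the supremum over unit $\alpha,\alpha'$ therefore costs a factor of at most $k^{j+l}$ in Lemma 5.

By homogeneity, the retained terms with $j\ge l$ are bounded in total by a function $\Psi(g)$. Those with $j<l$ are bounded by a function $\Psi'(g')$. These functions satisfy
$$\mathbb E[\Psi+\Psi']\le4\eta^{1/4}e^{16k^2T^2}+o(1).$$
Take $\mathcal G=\{|g|\le2\sqrt d,\ \Psi(g)+\Psi'(g)\le\epsilon'/3\}$. Markov's inequality gives the required measure once $\eta$ is small in terms of $k$, $T$ and $\epsilon$. ∎

### A.3 Decomposing an Arbitrary Code

Let $Z$ be standard Gaussian in $\mathbb R^{D}$, where $D=kd$. For an observation $O$ of $Z$, write $\mathcal L_s(O)=\mathbb E[\mathcal L_s(Z)\mid O]$. This is the likelihood ratio of $O$ when $Z$ is shifted by $s$.

**Lemma 7.** *Fix $k$, $T$ and $\epsilon>0$, and let $d$ be large. Let $m$ be any function of $Z$ with at most $2^b$ values. There are an observation $m^+$ that determines $m$, a finite label $\omega=\omega(m^+)$, matrices $0\preceq J_\omega\prec I$, and sets $\mathcal G_\omega$, such that:*

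1. *$\mathbb E\operatorname{tr}\mathsf r(J_\omega)\le b+\epsilon d$.*
2. *$\mathbb E\operatorname{tr}(I-J_\omega)\le\mathbb E|Z-\mathbb E[Z\mid m]|^2$.*
3. *$\Pr(g\notin\mathcal G_\omega)\le\epsilon$ for an independent $g$.*
4. *$\mathbb E[\mathcal L_s(m^+)\mathcal L_{s'}(m^+)\mid\omega]\le e^{s^\top J_\omega s'+\epsilon}$ for all $s,s'$ as in Lemma 6, with $g,g'\in\mathcal G_\omega$.*

*Proof.* **Pinning.** Put $m^+=(m,\sqrt t\,Z+\xi)$, with independent standard Gaussian noise $\xi$. The derivative in $t$ of the minimum mean squared error is $-\mathbb E|\operatorname{Cov}(Z\mid m^+)|^2$ [18, 22]. The error is at most $D$, so some $t\le D^{-1/2}$ gives
$$\mathbb E|\operatorname{Cov}(Z\mid m^+)|^2\le2D^{3/2},\qquad I(Z;m^+)\le b+\sqrt D\ \text{ bits}.$$

Let $Z'$ be a conditionally independent copy of $Z$ given $m^+$. Put $\hat Z=\mathbb E[Z\mid m^+]$ and $X=\hat Z\hat Z^\top$. For fixed $E$ with $|E|=1$,
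$$\mathbb E\big(Z^\top EZ'-\langle E,X\rangle\big)^2\le\mathbb E\big[\|\operatorname{Cov}(Z\mid m^+)\|\,(|EZ|^2+|E^\top Z|^2)\big]\le5D^{3/4}.\tag{6}$$

**Choosing the label.** For a label $\omega$ with $N$ values, put
$$X_\omega=\mathbb E[X\mid\omega],\qquad A_\omega=\mathbb E[ZZ^\top\mid\omega].$$
Given $\omega$, the vector $Z$ is $1/\Pr(\omega)$-flat. So (1) gives $\mathbb E|A_\omega-I|^2\le2N$. Since $0\preceq X_\omega\preceq A_\omega$, the *energy* $\mathbb E|X_\omega|^2/D$ is at most $1+2N/D$.

Fix $\tau>0$ and start with the constant label. Suppose there are matrices $E_\omega$ of norm $|E_\omega|=1$ for which $\psi=\langle E_\omega,X\rangle/\sqrt D$ satisfies $\mathbb E\operatorname{Var}(\psi\mid\omega)>\tau$. From $|\psi|\le|\hat Z|\,|E_\omega\hat Z|/\sqrt D$ we get $\mathbb E\psi^4\le105N$. We can thus round $\psi$ with mean squared error at most $\tau/2$, using a number of levels that depends only on $N$ and $\tau$.

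Append the rounded value to $\omega$, and call the new label $\omega'$. The energy grows by
$$\mathbb E|X_{\omega'}-X_\omega|^2/D\ge\mathbb E\operatorname{Var}(\psi\mid\omega)-\mathbb E\operatorname{Var}(\psi\mid\omega')>\tau/2.$$
For large $D$, this process stops within $4/\tau$ steps. At that point $N$ is bounded in terms of $\tau$, and
$$\mathbb E\sup_{|E|=1}\operatorname{Var}(\langle E,X\rangle\mid\omega)\le\tau D.\tag{7}$$

**The matrices.** Let $\Gamma_\omega=A_\omega-X_\omega$ be the average posterior covariance in class $\omega$. Put $J_\omega=(I-\Gamma_\omega)_+$. Item 2 follows from $I-J_\omega\preceq\Gamma_\omega$.

Taking the positive part is the Euclidean projection onto the positive semidefinite cone, which contains $X_\omega$. Hence
$$|J_\omega-X_\omega|\le|A_\omega-I|,\qquad|(\Gamma_\omega-I)_+|\le|A_\omega-I|.\tag{8}$$
Gaussian maximum entropy and the concavity of $\log\det$ give $\mathbb E[-\frac12\log_2\det\Gamma_\omega]\le I(Z;m^+)$. In particular $\Gamma_\omega\succ0$. By (8),
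$$\operatorname{tr}\mathsf r(J_\omega)\le-\tfrac12\log_2\det\Gamma_\omega+\sqrt D\,|A_\omega-I|.$$
This proves item 1.

**Regularity.** Apply (6) to each of the $N$ maximizing matrices and combine it with (7) and (8). This gives
$$\mathbb E\sup_{|E|=1}\mathbb E\big[(Z^\top EZ'-\langle E,J_\omega\rangle)^2\mid\omega\big]\le(3\tau+o(1))D.$$
Take $\eta$ from Lemma 6 with $\epsilon/2$ in place of $\epsilon$. The conditional pair is $(N/\tau,\eta,J_\omega)$-regular, except for labels of total probability at most $\tau+4k\tau/\eta$. Choose $\tau$ to make this at most $\epsilon/2$.

Set $\mathcal G_\omega=\emptyset$ for the exceptional labels, and use Lemma 6 for the others. The left side of item 4 equals $\mathbb E[\mathcal L_s(Z)\mathcal L_{s'}(Z')\mid\omega]$, so items 3 and 4 follow. ∎

### A.4 Proof of Theorem 1(a) and the Lower Bounds in Theorem 2

Write $u=\sqrt{a/d}\,g$, $s=v\otimes u$ and $\tilde\Sigma=\Sigma\otimes I_d$. Let $\Pr$ be the law of the model. Under the null law $\Pr_0$, the features are standard Gaussian and independent of $s$.

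Take a partition from the definition of separability. For node-wise encoders, take singletons and $B=\emptyset$. Given $x_B$, apply Lemma 7 to the joint code of each block. The choices in that lemma can be made from countable dense sets, and hence measurably in $x_B$.

We give the estimator $x_B$ and all the observations $m_C^+$, which can only help it. Let $J$ be block diagonal, with blocks $J_C=J_{C,\omega_C}$ and zero on $B$. Put
$$\Phi(J)=\frac{\operatorname{tr}(J\tilde\Sigma J\tilde\Sigma)}{nd}.$$

**Step 1: the mean of $\Phi$.** Item 1 of Lemma 7 gives $\mathbb E_0[\operatorname{tr}\mathsf r(J)\mid x_B]\le(R+\epsilon)nd$.

*Separable encoders.* We have $\operatorname{tr}(J\tilde\Sigma J\tilde\Sigma)\le\operatorname{tr}(J^2\tilde\Sigma^2)$. Pair the sorted eigenvalues by von Neumann's trace inequality. This gives
$$\Phi(J)\le\mathcal W\big(\operatorname{tr}\mathsf r(J)/(nd)\big)+o(1).$$
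By Lyapunov's convexity theorem, $\mathcal W$ is concave, and so it is continuous on $(0,\infty)$. Jensen's inequality yields $\mathbb E_0[\Phi\mid x_B]\le\mathcal W(R+\epsilon)+o(1)$.

*Node-wise encoders.* Here
$$nd\,\Phi=\sum_{i,j}\Sigma_{ij}^2\operatorname{tr}(J_iJ_j)\le\sum_i(\Sigma^2)_{ii}\operatorname{tr}J_i^2,\qquad\mathbb E_0\operatorname{tr}J_i^2\le d\,\kappa(b_i/d+\epsilon).$$
Thus $\mathbb E_0\Phi\le\mu_2\kappa(R+\epsilon)+o(1)$ if all $b_i\le Rd$. By concavity of $\kappa$, the same holds for unequal budgets when $\Sigma^2$ has constant diagonal.

*Distortion-optimal encoders.* Put $j_R=1-2^{-2R}$. Item 2 gives $\mathbb E_0\operatorname{tr}J\ge(j_R-o(1))nd$. The function $\mathsf r$ is increasing and strongly convex, with $\mathsf r(j_R)=R$. Together with item 1, this gives $\mathbb E_0|J-j_RI|^2\le(O(\epsilon)+o(1))nd$. Hence $\mathbb E_0\Phi\le\mu_2\varphi(R)+O(\sqrt\epsilon)+o(1)$.

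In each case, the hypothesis gives a constant $\theta<1$ with $\chi\,\mathbb E_0[\Phi\mid x_B]\le\theta$ for all small $\epsilon$ and large $n$. This constant does not depend on the partition.

**Step 2: a typical event.** Fix $\theta<\theta_1<\theta_2<1$, an overlap level $\delta>0$, and a failure probability $\zeta>0$. The constants $c,c_1,c_2>0$ below depend only on $a,\gamma,\sigma_+,\theta,\theta_1,\theta_2,\delta$. Put $c_0=\min(c_1,c_2)/8$.

A likelihood ratio with $\mathbb E_0\mathcal L^2\le e^{h}$ satisfies
$$\Pr(\log\mathcal L>h+t)\le e^{-t}.\tag{9}$$
Given $s$, this applies to $\mathcal L_{s_B}(x_B)$ with $h=|s_B|^2$, whose mean is at most $a\sigma_+|B|$. Choose the boundary fraction so small that the following event has probability at least $1-\zeta$:

- (E1) $|v|^2\le2\sigma_+n$ and $\mathcal L_{s_B}(x_B)\le e^{c_0n}$.

This choice fixes $k$. With likelihood ratios taken conditionally on $x_B$, define
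$$h_C=|s_C|^2+\log^+\mathcal L_{s_C}(m_C^+)+\log^+\mathcal L_{s_C}(\omega_C).$$
By (9), $\mathbb Eh_C^2$ is bounded in terms of $a$, $\sigma_+$ and $k$. So for some $M$, independent of $T$ and $\epsilon$, the next event has probability at least $1-\zeta$:

- (E2) $\sum_Ch_C^2\le Mn$.

Call $C$ *bad for $s$* if $\sqrt a\,|v_C|>T$ or $g\notin\mathcal G_{C,\omega_C}$. Only the features in $\bar C$ enter this event. Item 3 and Cauchy–Schwarz give
$$\Pr(C\text{ is bad})\le\Pr(\sqrt a\,|v_{\bar C}|>T)+\Pr(|g|>2\sqrt d)+e^{2T^2}\sqrt\epsilon.$$
Given $\epsilon_1>0$, choose $T$ large and then $\epsilon$ small. The next event then has probability at least $1-\zeta$:

- (E3) At most $\epsilon_1n$ blocks are bad for $s$.

On (E2), the sum of $h_C$ over any $2\epsilon_1n$ blocks is at most $\sqrt{2\epsilon_1M}\,n$. Put $\beta=\epsilon+2\sqrt{2\epsilon_1M}$. We take $\epsilon_1$ and $\epsilon$ so small that $\beta<\min(c_0,c/k^2)$.

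Item 4 with $s'=0$ bounds $\mathcal L_{s_C}(\omega_C)$ by $e^\epsilon$ on blocks that are not bad. On (E2) and (E3), the likelihood ratio of all the labels, given $(s,x_B)$, is therefore at most $e^{\beta n}$. We use this to establish two more events:

- (E4) $\chi\Phi(J)\le\theta_1$.
- (E5) $\frac ad\,s^\top J\tilde\Sigma Js\le\theta_2$.

Under $\Pr_0$ and given $x_B$, the labels are independent. Changing one label changes $\Phi$ by at most $2\sigma_+^2k/n$. By McDiarmid's inequality, (E4) fails with conditional null probability at most $e^{-cn/k^2}$. Multiplying by $e^{\beta n}$ shows that (E2) and (E3) hold without (E4) with $\Pr$-probability $o(1)$.

Under $\Pr_0$, the matrix $J$ is independent of $s$. Given $J$, the left side of (E5) has mean $a^2(n/d)\Phi(J)$. To see that it concentrates, first fix $u$ with $|u|^2\le4a$. Then $s^\top J\tilde\Sigma Js$ is a quadratic form in $v$ whose matrix has norm at most $4a\sigma_+$. Its mean over $v$ is a quadratic form in $u$ whose matrix has norm at most $n\sigma_+^2$.

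Two applications of the Hanson–Wright inequality show that (E4) holds without (E5) with null probability $O(e^{-c_1n})$. On (E1)–(E3), changing measure for $x_B$ and the labels costs at most $e^{(c_0+\beta)n}$. Hence the intersection $\mathcal E$ of (E1)–(E5) satisfies
$$\Pr(\mathcal E)\ge1-3\zeta-o(1).$$

**Step 3: the second moment.** Fix an estimator, which we may take to be deterministic. Let $\mathcal S$ be the event $\langle\hat v,v\rangle^2\ge\delta n$. Then
$$\Pr(\mathcal S\cap\mathcal E)\le e^{c_0n}\,\mathbb E_0W,\qquad W=\mathbb E_s\Big[\mathbf 1_{\mathcal S\cap\mathcal E}\prod_C\mathcal L_{s_C}(m_C^+)\Big],$$
where $\mathbb E_s$ averages over the prior with the observations fixed.

Take two independent draws from any probability measure on the signals in $\mathcal S\cap\mathcal E$. They satisfy
$$\mathbb E\langle v,v'\rangle^2=|\mathbb Evv^\top|^2\ge\delta^2n^2,\qquad|\langle v,v'\rangle|\le2\sigma_+n.$$
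So the event $\mathcal O=\{|\langle v,v'\rangle|\ge\delta n/2\}$ has probability at least $3\delta^2/(16\sigma_+^2)$. Consequently,
$$W^2\le O(1)\;\mathbb E_{s,s'}\Big[\mathbf 1_{\mathcal E(s)\cap\mathcal E(s')\cap\mathcal O}\prod_C\mathcal L_{s_C}(m_C^+)\mathcal L_{s'_C}(m_C^+)\Big].$$

Condition on $s$, $s'$, $x_B$ and the labels. This determines the set $\mathcal B$ of blocks that are bad for $s$ or $s'$. By (E2) and (E3), their factors multiply to at most
$$\exp\Big(2\sqrt{2\epsilon_1M}\,n+\sum_{C\in\mathcal B}s_C^\top J_Cs'_C\Big).$$
Now drop the two indicators of (E2). The other blocks are conditionally independent under $\Pr_0$, and item 4 bounds each of them. Hence
$$\mathbb E_0W^2\le O(e^{\beta n})\;\mathbb E_0\Big[\mathbf 1_{\text{(E1), (E5) for }s}\;\mathbb E_{s'}\big[e^{s^\top Js'}\mathbf 1_{\mathcal O}\big]\Big].$$

Choose $p>1$ with $p^2\theta_2<1$, and regard $Js$ as an $n\times d$ matrix $Q$. Integrating over $v'$ and then $u'$ gives
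$$\mathbb E_{s'}e^{p\,s^\top Js'}=\det\Big(I-\frac{p^2a}dQ^\top\Sigma Q\Big)^{-1/2}\le(1-p^2\theta_2)^{-1/2}.$$
The inequality uses (E5) and the bound $\det(I-A)\ge1-\operatorname{tr}A$ for $0\preceq A\preceq I$. On (E1), we also have $\Pr_{s'}(\mathcal O)\le2e^{-\delta^2n/(16\sigma_+^2)}$. By Hölder's inequality, the inner expectation is $O(e^{-c_2n})$.

It follows that
$$\Pr(\mathcal S\cap\mathcal E)=O\big(e^{(c_0+\beta/2-c_2/2)n}\big),$$
which is exponentially small. The event $\mathcal E$ does not depend on the estimator, so a union bound covers $2^{o(n)}$ values of advice. Since $\zeta$ was arbitrary, $\Pr(\mathcal S)\to0$. ∎

## Appendix B. Proof of Achievability

We first prove recovery from an ideal Gaussian channel. We then simulate such a channel with codebooks and choose local filters for it.

### B.1 Recovery from a Gaussian Channel

We use the following standard facts on sample covariance matrices [23, 24]. Let $\mathsf D$ be diagonal with finitely many fixed positive values $w_c$, of multiplicities $(\gamma_c+o(1))d$, where $\gamma_c>0$. Let $H$ be a standard Gaussian matrix with $d-1$ columns, and put $M_0=\mathsf D^{1/2}HH^\top\mathsf D^{1/2}/d$. Define
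$$t_c(m)=\frac{w_cm}{1-w_cm},\qquad\lambda(m)=\frac1m\Big(1+\sum_c\gamma_ct_c(m)\Big).$$
Let $m_*\in(0,1/\max_cw_c)$ solve $\sum_c\gamma_ct_c(m_*)^2=1$. The function $\lambda$ is strictly decreasing on $(0,m_*)$. The following limits hold in probability.

- $\|M_0\|\to\lambda(m_*)$.
- For $0<m<m_*$, the average diagonal entry of $(\lambda(m)I-M_0)^{-1}$ over class $c$ tends to $1/[\lambda(m)(1-w_cm)]$.

The next lemma is a form of the known weighted-PCA threshold [3, 4].

**Lemma 8.** *Suppose we observe $Y=Avu^\top+Z$, where $Z$ is standard Gaussian and $A$ is known, with $\|A\|\le1$. If $\liminf\chi\operatorname{tr}[(A\Sigma A^\top)^2]/n>1$, a spectral estimator recovers $v$.*

*Proof.* Rotate the rows so that the entries of $Av$ are independent. Mixing a row with fresh noise lowers its signal variance, so we may round the variances down to a fine fixed grid. Set aside a small linear number of rows of positive variance. Discard rows of zero variance, and round the other class sizes down to a fine grid of multiples of $d$. Only finitely many profiles now occur, so we may treat the profile as fixed.

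Let $a_c$ be $a$ times the variance in class $c$. For fine enough grids, $\sum_c\gamma_ca_c^2>1$. Use the weights $w_c=a_c/(1+a_c)$. Since $t_c(1)=a_c$, we have $m_*<1$, and therefore
$$\sum_c\gamma_ca_ct_c(m_*)>\sum_c\gamma_ct_c(m_*)^2=1.$$
Choose $m<m_*$ with $\sum_c\gamma_ca_ct_c(m)>1$.

Condition on $u$, and let $Y_0$ consist of the retained rows. Then
$$\mathsf D^{1/2}Y_0Y_0^\top\mathsf D^{1/2}/d=M_0+bb^\top/d,\qquad b=\mathsf D^{1/2}Y_0u/|u|.$$
The vector $b$ is independent of $M_0$. Its entries are independent centered Gaussians with variances $w_c(1+a_c)+o(1)$. Thus
$$\frac1d\,b^\top(\lambda(m)I-M_0)^{-1}b\;\to\;1+\frac{\sum_c\gamma_ca_ct_c(m)-1}{m\lambda(m)}>1.$$
With high probability, $\|M_0+bb^\top/d\|$ therefore exceeds $\lambda(m)$.

Let $\hat u$ be the top right singular vector of $\mathsf D^{1/2}Y_0$. Then
$$\sqrt{\lambda(m)}\le\sqrt{\|M_0\|}+\frac{|\langle\hat u,u\rangle|}{|u|}\frac{|b|}{\sqrt d}.$$
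Since $\lambda(m)>\lambda(m_*)$, the overlap $|\langle\hat u,u\rangle|$ is bounded away from zero with high probability.

The rows set aside are independent of $\hat u$ given $u$. Put $\hat y_i=\langle Y_i,\hat u\rangle$ on those rows and $\hat y_i=0$ elsewhere. With $A$ denoting the modified matrix, we get $|\langle A^\top\hat y,v\rangle|=\Omega(n)$ and $|A^\top\hat y|=O(\sqrt n)$ with high probability. Take $\hat v$ to be $A^\top\hat y$, normalized. ∎

### B.2 Simulating the Channel

Let $X$ be the feature matrix. Put $\tau_i^2=(FF^\top+UU^\top)_{ii}$.

**Lemma 9.** *Suppose $\tau_i\le1$ and the entries $U_{ii}$ are bounded below by a positive constant. Fix $\epsilon\in(0,1)$. The encoder of Section 3.3 has a randomized implementation in which node $i$ stores*
$$d\,\big(\log_2(1/U_{ii})+2\epsilon\big)$$
*bits or fewer. Its codebooks have width $O(\log n)$ and polynomial length. Jointly with $(v,u,X)$, its output is within $o(1)$ in total variation of $FX+UZ'$, where $Z'$ is an independent standard Gaussian matrix.*

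*The same conclusion, without the bounds on codebook size, holds for $\epsilon=d^{-1/3}$.*

*Proof.* Split the coordinates into segments with widths between $K\epsilon^{-2}\log n$ and twice that, for a large constant $K$. Consider a node $i$ and a segment of width $w$. Let $p$ be the density of the target law $N(t_i,U_{ii}^2I)$ on this segment, and let $q$ be the density of $N(0,\tau_i^2I)$.

Put $h=w(\ln(\tau_i/U_{ii})+\epsilon)$. Draw a codebook of $\lceil we^h\rceil$ independent words from $q$. Scan it, accepting each word with probability $\min(1,e^{-h}p/q)$. Store the index of the first accepted word, or index 1 if there is none. This meets the stated budget for large $n$.

Let $\pi$ be the $p$-probability that $p/q>e^h$. An accepted word has density proportional to $\min(p,e^hq)$, which is within $\pi$ of $p$ in total variation. The probability that no word is accepted is at most $e^{-w(1-\pi)}$. The error of this step is therefore at most $3\pi+e^{-w/2}$.

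In the ideal process, restricted to the segment,
$$\ln\frac pq(y_i)=w\ln\frac{\tau_i}{U_{ii}}+\frac12\Big(\frac{|y_i|^2}{\tau_i^2}-|e_i|^2\Big).$$
Here $e_i$ is standard Gaussian. The vector $y_i/\tau_i$ is standard Gaussian plus a signal whose squared norm is $O(\log n)$ with probability $1-O(n^{-3})$. For large $K$, chi-square concentration gives $\mathbb E\pi=O(n^{-3})$. Couple the actual and ideal processes step by step, and sum the errors over the $O(n^2)$ steps. ∎

The codebooks and acceptance coins are independent of the data. By averaging, they can be fixed so that any given estimator's success probability still tends to one.

### B.3 Proof of Theorem 1(b)

Say that a matrix has *range $h$* if its entries vanish between nodes at distance greater than $h$.

**The filter.** By continuity of $\mathcal W$ and approximation in $L^1$, there is a continuous profile $r\ge0$ on $[0,1]$ with
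$$\int r<R,\qquad\chi\int\sigma^2\varphi(r)>1.$$
The profile may give different rates to equal eigenvalues, so we first perturb the spectrum.

Fix a small $\delta>0$. Approximate $f$ within $\delta$ on $[-1,1]$ by a polynomial, and evaluate this polynomial at $P$. Add independent uniform $[0,\delta]$ variables to the diagonal. The resulting matrix $\Sigma'$ has bounded range and satisfies $\|\Sigma'-\Sigma\|\le2\delta$.

Wegner's estimate [25] states that the expected number of eigenvalues of such a matrix in an interval $I$ is $O(n|I|/\delta)$. So the expected normalized counting function $\mathcal N$ is Lipschitz, uniformly in $n$. By interlacing, changing one diagonal entry changes the number of eigenvalues below any level by at most one. McDiarmid's inequality and monotonicity then give a realization whose counting function is uniformly within $o(1)$ of $\mathcal N$. Its sorted eigenvalues satisfy $\mathcal N(\sigma'_l)=l/n+o(1)$.

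The functions $x\mapsto(1-2^{-2r(\mathcal N(x))})^{1/2}$ form an equicontinuous family as $n$ varies. Approximate them within $\delta$ by polynomials of bounded degree, and let $F$ be the value of the approximating polynomial at $\Sigma'$. Then $F$ is symmetric and has bounded range. On the $l$-th eigenvector of $\Sigma'$, the matrix $F^2$ has eigenvalue $1-2^{-2r(l/n)}+O(\delta)+o(1)$.

For small $\delta$, there is thus a constant $\lambda>0$ such that $\Xi=I-F^2\succeq\lambda I$ for large $n$, and
$$\limsup\frac{-\log_2\det\Xi}{2n}<R,\qquad\liminf\frac\chi n\operatorname{tr}[(F^2\Sigma)^2]>1.\tag{10}$$

**The feedback matrix.** Let $h$ be the range of $\Xi$. For any order of the nodes, let $\Xi=U^0U^{0\top}$ be the Cholesky factorization. Column $j$ of $U^0$ equals $U^0_{jj}\,\Xi\, p_j$. Here $p_j$ is the last column of the inverse of the leading $j\times j$ submatrix $\Xi_{\le j}$, padded with zeros.

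Truncate the series $\Xi_{\le j}^{-1}=\sum_t(I-\Xi_{\le j})^t$ after $q$ terms. This shows that the part of column $j$ beyond distance $qh$ from node $j$ has norm at most $(1-\lambda)^q/\lambda$. The bound holds for every order.

Fix a small $\epsilon>0$ and choose $q$ to make this bound at most $\epsilon$. Color the nodes so that distinct nodes within distance $qh$ have different colors. Since the degree is bounded, boundedly many colors suffice. Order the nodes by color, and let $U$ be $U^0$ with all entries beyond distance $qh$ set to zero. Then $|U-U^0|\le\epsilon\sqrt n$ and $\tau_i\le1$.

Along a chain of feedback dependencies, the color strictly decreases. The encoder is therefore $L$-hop for a constant $L$. Since $\prod_iU_{ii}^2=\det\Xi$, Lemma 9 and (10) show that its rate is at most $R$ when $\epsilon$ is small.

**Recovery.** The ideal output is $Fvu^\top$ plus noise with independent columns of covariance $\Omega=F^2+UU^\top$. In nuclear norm,
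$$\|\Omega-I\|_1\le(|U|+|U^0|)\,|U-U^0|\le2\epsilon n.$$
Let the estimator add independent noise of covariance $(I-\Omega)_+$ and then whiten. With $\Omega'=I+(\Omega-I)_+$, it obtains the model of Lemma 8 for $A=\Omega'^{-1/2}F$.

We have $\|A\|\le1$ and $\|A^\top A-F^2\|_1\le2\epsilon n$. Hence
$$\operatorname{tr}[(A\Sigma A^\top)^2]\ge\operatorname{tr}[(F^2\Sigma)^2]-4\sigma_+^2\epsilon n.$$
For small $\epsilon$, (10) and Lemma 8 give recovery. ∎

### B.4 Achievability in Theorem 2

Take $F=\sqrt j\,I$ and $U=\sqrt{1-j}\,I$ for a scalar $j\in(0,1)$. The encoder is then node-wise with equal budgets. Its ideal output is the model of Lemma 8 with $A=\sqrt j\,I$.

For part (a), keep a fraction $\alpha=\min(1,R/R_*)$ of the coordinates, the same ones at every node. This replaces $(a,\gamma)$ by $(\alpha a,\gamma/\alpha)$, and so replaces $\chi$ by $\alpha\chi$. Choose $j$ with $\mathsf r(j)=R/\alpha-2\epsilon$. Recovery follows when $\alpha\chi\mu_2j^2>1$. As $\epsilon\to0$, the left side tends to $\chi\mu_2\kappa(R)$.

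For part (b), keep all coordinates and take $\mathsf r(j)=R-2\epsilon$ with $\epsilon=d^{-1/3}$. Recovery follows when $\chi\mu_2\varphi(R)>1$.

It remains to check distortion-optimality. Lemma 9 also applies to standard Gaussian inputs. Reconstruct $x_i$ by projecting $\sqrt j\,y_i$ onto the ball of radius $\sqrt d$. The mean squared error per feature, averaged over the codebooks and coins, is $2^{-2R}+o(1)$. Every fixed choice has error at least $2^{-2R}$ by Shannon's bound. By Markov's inequality, all but a vanishing fraction of the choices have error $2^{-2R}+o(1)$. We fix one for which recovery also succeeds. ∎
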